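# Bregmanized Operator Splitting for Weakly Convex and Reweighted Nonlocal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the convergence theorem for Bregmanized operator splitting to nonsmooth nonconvex regularizers. Let the regularizer be Lipschitz, weakly convex, definable and coercive on the constraint set. For almost all consistent data, all steps $\delta<4/(3\|A\|^2)$ and all sufficiently small scale parameters, the unmodified iteration converges to a stationary point. The result covers patch-based nonlocal total variation with weights updated during the iteration. Examples show that the restrictions on the data, the step and the scale parameter cannot be dropped.

## 1 Introduction

Many reconstruction problems ask for an image $u\in\mathbb R^n$ from linear measurements $f=Au\in\mathbb R^m$. A regularizer $J$ selects one of the candidates:

$$\min_{u\in K}J(u)\quad\text{s.t.}\quad Au=f.\tag{1}$$

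The closed convex set $K$ is typically $\mathbb R^n$ or a box of admissible gray values.

For $K=\mathbb R^n$, Zhang, Burger, Bresson and Osher [1] introduced Bregmanized operator splitting (BOS) to solve (1). Their main theorem gives convergence along subsequences when $J$ is nonlocal total variation with a fixed weight. Its proof rests on the convexity of $J$. Convexity is lost when the weights depend on the image, as they do in the compressive sensing experiments of [1]. It is also lost for the usual nonconvex sparsity penalties.

In this paper we replace convexity by weak convexity and leave the iteration unchanged. Assume that $J$ has bounded subgradients on $K$ and is coercive on the constraint set, and that $f$ is interior to $A(K)$. We also need $f$ to be *regular*, in a sense defined in Section 3.2. Almost every $f$ is regular if $J$ and $K$ are definable, for instance semialgebraic. Every $f$ is regular if $K$ is a polyhedron and $J$ is a convex polyhedral function plus a function with Lipschitz gradient.

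Under these assumptions we prove that, for $\delta<4/(3\|A\|^2)$ and a sufficiently small fixed scale parameter $\mu$, the iterates are bounded and all their cluster points are stationary. In the definable case the whole sequence converges. Problem (1) does not involve $\mu$, so a small $\mu$ causes no bias in the limit.

Section 2 recalls the method and earlier results. Sections 3 and 4 describe the regularizers and the algorithms. Section 5 contains the convergence proof, and Section 6 the counterexamples.

## 2 Bregman Iteration and Operator Splitting

### 2.1 The Convex Case

BOS takes one forward-backward step on each Bregman subproblem.

**Algorithm I (BOS).** Given $u^0\in K$ and $f^0$, iterate

$$\begin{cases}v^{k+1}=u^k-\delta A^T(Au^k-f^k),\\ u^{k+1}\in\arg\min_{u\in K}\big(\mu J(u)+\frac1{2\delta}\|u-v^{k+1}\|^2\big),\\ f^{k+1}=f^k+f-Au^{k+1}.\end{cases}\tag{2}$$

This is the linearized augmented Lagrangian method, with penalty and dual step both equal to $1/\mu$. Theorem 2 of [1] assumes $\delta\|A\|^2<1$. For convex problems with a saddle point, He, Ma and Yuan [2] proved convergence for $\delta\|A\|^2<4/3$ and showed that this constant is optimal; see also [3]. No restriction on $\mu$ is needed there.

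### 2.2 Nonconvex Problems

The usual nonconvex analysis bounds the change of the multiplier by the change of the primal variable. This requires a smooth objective, or a smooth block whose constraint matrix has a large enough range [4, 5]. For a nonsmooth $J$ in (1) there is no such bound: $u^k$ can rest at a kink while $f^k$ moves. Results for weakly convex primal-dual splitting use strong convexity of another term [6] or strong concavity in the dual variable [7]. The Lagrangian of (1) is linear in the multiplier.

The closest work is that of Zhang and Luo [8, 9] on smooth nonconvex functions over polyhedra. They observe that the plain iteration can oscillate. They restore convergence with an extra proximal term centered at an averaged sequence, together with a small dual step. Other analyses of weakly convex problems assume a Lipschitz-type property of the subgradients, or let the penalty grow with the required accuracy [10, 11].

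We know of no earlier convergence theorem for (2) itself, with fixed parameters, for the class of Section 3.

## 3 Nonconvex Regularizers

### 3.1 Assumptions

We assume that $A$ is onto. For consistent data this loses nothing, since the component of $f^k$ orthogonal to the range of $A$ is constant and does not affect $u^k$. A point is *feasible* if $u\in K$ and $Au=f$.

- **(H1)** $J:\mathbb R^n\to\mathbb R$, and $J+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$. The subgradients of $J$ are bounded on $K$.
- **(H2)** $f\in\operatorname{int}A(K)$, and each sublevel set of $J$ has a bounded intersection with the feasible set.

Here $\partial J(u)=\partial(J+\frac\rho2\|\cdot\|^2)(u)-\rho u$. For $s\in\partial J(u)$ and $s'\in\partial J(u')$ we thus have

$$J(u')\ge J(u)+\langle s,u'-u\rangle-\tfrac\rho2\|u'-u\|^2,\qquad\langle s-s',u-u'\rangle\ge-\rho\|u-u'\|^2.\tag{3}$$

By (H2) and the convexity of $K$, there are $r,R_0>0$ such that

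$$\text{each } y\text{ with }\|y-f\|\le r\text{ equals }Av\text{ for some }v\in K\text{ with }\|v\|\le R_0.\tag{4}$$

Let $N_K$ denote the normal cone. A pair $(u,p)$ is *stationary* if

$$Au=f,\qquad0\in\mu\partial J(u)+N_K(u)+A^Tp.\tag{5}$$

The points $u$ that occur in stationary pairs do not depend on $\mu$.

### 3.2 Regular Data

Consider the closed set

$$G=\{(u,s,\nu):u\in K,\ s\in\partial J(u),\ \nu\in N_K(u),\ \|\nu\|\le1\}.$$

We call $f$ *regular* if for every $R$ there are $\kappa,\varepsilon>0$ with the following property. Each $(u,s,\nu)\in G$ with $\|u\|\le R$ and $\|Au-f\|\le\varepsilon$ lies within distance $\kappa\|Au-f\|$ of some $(\hat u,\hat s,\hat\nu)\in G$ with $A\hat u=f$.

Below, *definable* means definable in a fixed o-minimal expansion of the real field.

**Proposition 1.** *Assume (H1).*

*(a) If $J$ and $K$ are definable, all $f\in\mathbb R^m$ outside a set of dimension at most $m-1$ are regular.*

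*(b) If $K$ is a polyhedron and $J=J_1+\phi$, with $J_1$ convex polyhedral and $\nabla\phi$ Lipschitz, every $f$ is regular.*

**Proof:** (a) We use Ioffe's Sard theorem [12]. For a set-valued map $F$ into $\mathbb R^m$ with closed definable graph, call $y$ a critical value if $F$ fails to be metrically regular at some point $(\zeta,y)$ of its graph. The theorem states that the critical values form a set of dimension at most $m-1$.

Put $F(\zeta)=\{Au\}$ for $\zeta=(u,s,\nu)\in G$, and $F(\zeta)=\emptyset$ otherwise. Let $f$ be noncritical. Each point of $F^{-1}(f)$ then has a neighborhood in $G$ on which

$$\operatorname{dist}(\zeta,F^{-1}(f))\le\kappa\|Au-f\|$$

for some $\kappa$. The set $G_R=\{\zeta\in G:\|u\|\le R\}$ is compact, so finitely many of these neighborhoods cover $G_R\cap F^{-1}(f)$. By compactness again, they cover all points of $G_R$ with $\|Au-f\|\le\varepsilon$ when $\varepsilon$ is small.

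(b) For $u\in K$, consider the affine pieces of $J_1$ and the inequalities of $K$ that are active at $u$. Let $P(u)$ be the polyhedron of points of $K$ at which all of them are active. There are finitely many such polyhedra, and their images under $A$ are closed. Take $\varepsilon$ smaller than $\operatorname{dist}(f,AP)$ for each of them with $f\notin AP$.

If $\|Au-f\|\le\varepsilon$, then $f\in AP(u)$. Hoffman's bound [13] gives $\hat u\in P(u)$ with $A\hat u=f$ and $\|u-\hat u\|\le C\|Au-f\|$. Since $\partial J_1(u)\subset\partial J_1(\hat u)$ and $N_K(u)\subset N_K(\hat u)$, we can take $\hat s=s-\nabla\phi(u)+\nabla\phi(\hat u)$ and $\hat\nu=\nu$. □

### 3.3 Nonlocal Functionals

Fix a finite set $I$ of pixel pairs. For $i=(x,y)\in I$, let $D_iu$ be the Gaussian-weighted difference of the patches of $u$ around $x$ and $y$. The nonlocal means weights are

$$w_i(u)=\exp\big(-\|D_iu\|^2/2h_0^2\big).$$

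Let $J_0$ be convex, Lipschitz and semialgebraic, for example zero or a nonlocal total variation with fixed weight. Define

$$J_w(u)=J_0(u)+\sum_iw_i\|D_iu\|,\qquad J(u)=J_0(u)+\sum_i\psi(\|D_iu\|),\tag{6}$$

where $\psi(t)=\int_0^te^{-\tau^2/2h_0^2}\,d\tau$. Patch functionals of this kind, and the link between updating weights and minimizing a nonconvex energy, appear in [14, 15].

Let $c$ be a Lipschitz constant of $\psi'$. The function $\psi(t)+ct^2/2$ is convex and increasing on $[0,\infty)$. Hence $J$ satisfies (H1), and the chain rule gives

$$\partial J(u)=\partial J_{w(u)}(u).\tag{7}$$

The function $\psi$ is Pfaffian, so $J$ is definable [16].

## 4 Algorithms

### 4.1 Regularizer Fixed

Algorithm I applies to any $J$ satisfying (H1). Its subproblem is strongly convex when $\delta\mu\rho<1$.

Suppose that $J=J_1+\phi$, where $J_1$ is convex and $\nabla\phi$ is Lipschitz and bounded on $K$. One may then linearize $\phi$.

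**Algorithm II (linearized BOS).** In the second line of (2), replace $J(u)$ by $J_1(u)+\langle\nabla\phi(u^k),u\rangle$.

### 4.2 Weight Updating

**Algorithm III (BOS with weight updating).** Fix $M\ge1$. In the second line of (2), replace $J$ by the convex functional $J_w$ of (6). Use arbitrary weights in $[0,1]$ for $k<M$. For $k\ge M$, use $w=w(u^j)$ with $j=M\lfloor k/M\rfloor$.

### 4.3 A Common Form

Write

$$d^k=u^k-u^{k-1},\qquad b^k=Au^k-f,\qquad p^k=f-f^k.$$

The optimality condition of the subproblem puts all three algorithms in the form

$$\tfrac1\delta d^{k+1}+A^T(b^k+p^k)+g^{k+1}=0,\qquad p^{k+1}=p^k+b^{k+1},\tag{8}$$

where $u^k\in K$ and

$$g^k=\mu(s^k+e^k)+\nu^k,\qquad s^k\in\partial J(u^k),\qquad\nu^k\in N_K(u^k).$$

For constants $\ell,\lambda,M$ independent of $\mu$,

$$\|s^k+e^k\|\le\ell\quad(k\ge1),\qquad\|e^k\|\le\lambda\sum_{j=0}^{M-1}\|d^{k-j}\|\quad(k>M).\tag{9}$$

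Indeed, $e^k=0$ in Algorithm I, and $e^k=\nabla\phi(u^{k-1})-\nabla\phi(u^k)$ in Algorithm II. In Algorithm III, (7) gives

$$e^k=\sum_i\big(w_i(u^j)-w_i(u^k)\big)D_i^T\xi_i,\qquad\|\xi_i\|\le1,\quad k-M\le j<k,$$

and the functions $w_i$ are Lipschitz.

## 5 Convergence Analysis

Throughout this section, (H1) and (H2) hold, $f$ is regular, $0<\delta\|A\|^2<4/3$, and $\mu\le1$. The sequence satisfies (8) and (9). Constants $C$ may depend on the problem, on $\delta,\ell,\lambda,M$, and on a radius $R$ when one is specified. They never depend on $\mu$ or $k$.

We add an energy of successive differences to the Lagrangian, as is done for smooth problems in [4]. The new step is Lemma 4. It bounds the residual by the decrease of this energy and replaces the missing bound on multiplier increments.

The matrix $B=\frac1\delta I-\frac34A^TA$ is positive definite. With $\|x\|_B^2=\langle Bx,x\rangle$, set

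$$\mathcal E(x,q)=\|x\|_B^2+\tfrac14\|Ax\|^2+\|q\|^2,\qquad\mathcal D(x,x')=\|x'-x\|_B^2+\tfrac14\|A(x+x')\|^2.$$

For some $\beta>0$,

$$\mathcal D(x,x')\ge\beta\big(\|x'-x\|^2+\|Ax\|^2+\|Ax'\|^2\big).\tag{10}$$

The first lemma is a form of the identity behind the convex theory [2, 3].

**Lemma 1.** *If $\frac1\delta(x'-x)+A^T(Ax+q)+g=0$ and $q'=q+Ax'$, then*

$$\mathcal E(x,q)-\mathcal E(x',q')=\mathcal D(x,x')+2\langle g,x'\rangle.$$

**Proof:** Substituting $\frac1\delta I=B+\frac34A^TA$ gives

$$-2\langle g,x'\rangle=2\langle B(x'-x),x'\rangle+\tfrac32\|Ax'\|^2+\tfrac12\langle Ax,Ax'\rangle+2\langle q,Ax'\rangle.$$

The first term equals $\|x'\|_B^2-\|x\|_B^2+\|x'-x\|_B^2$. The last equals $\|q'\|^2-\|q\|^2-\|Ax'\|^2$. What remains is

$$\tfrac12\|Ax'\|^2+\tfrac12\langle Ax,Ax'\rangle=\tfrac14\big(\|Ax'\|^2-\|Ax\|^2+\|A(x+x')\|^2\big).\qquad\square$$

Subtracting consecutive instances of (8), we get

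$$\tfrac1\delta(d^{k+1}-d^k)+A^T(Ad^k+b^k)+g^{k+1}-g^k=0,\qquad b^{k+1}=b^k+Ad^{k+1}.\tag{11}$$

Define

$$E_k=\mathcal E(d^k,b^k),\qquad\mathcal D_k=\mathcal D(d^k,d^{k+1}),\qquad t_k=\langle g^{k+1}-g^k,d^{k+1}\rangle,$$

$$a_k=\|d^k\|^2+\|b^k\|^2,\qquad\omega_k^2=\sum_{j=0}^{M-1}a_{k-j}.$$

The quantities $E_k$ and $a_k$ are comparable. Lemma 1 applied to (11) reads

$$E_k-E_{k+1}=\mathcal D_k+2t_k.\tag{12}$$

**Lemma 2.** *For small $\mu$ and $k>M$,*

$$\omega_{k+1}+\|e^k\|+\|e^{k+1}\|\le C\omega_k,\qquad t_k\ge-C\mu\omega_k^2.$$

**Proof:** By (3), (9) and the monotonicity of $N_K$, we have $t_k\ge-C\mu(a_{k+1}+\omega_k^2)$. Then (12) gives $a_{k+1}\le C\omega_k^2+C\mu a_{k+1}$. For small $\mu$ this implies $a_{k+1}\le C\omega_k^2$, and all the claims follow. □

**Lemma 3.** *Let $k\ge1$, $\|u^k\|\le R$ and $\|b^k\|\le r/2$. Then*

$$\|p^k\|+\|\nu^k\|\le C(\mu+\|d^k\|),$$

*and some feasible point lies within distance $C\|b^k\|$ of $u^k$.*

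**Proof:** Equation (8) can be written as

$$\big(\tfrac1\delta I-A^TA\big)d^k+A^Tp^k+\mu(s^k+e^k)+\nu^k=0.\tag{13}$$

If $p^k\ne0$, choose $v$ as in (4) with $Av=f-rp^k/\|p^k\|$. Pair (13) with $v-u^k$ and use $\langle\nu^k,v-u^k\rangle\le0$. This gives

$$\tfrac r2\|p^k\|\le\langle p^k,Au^k-Av\rangle\le C(\mu+\|d^k\|)(R+R_0).$$

The bound for $\nu^k$ now follows from (13).

If $b^k\ne0$, choose $v$ as in (4) with $Av=f-rb^k/\|b^k\|$. The point $(ru^k+\|b^k\|v)/(r+\|b^k\|)$ is feasible and has the required distance from $u^k$. □

**Lemma 4.** *Given $R$, let $\kappa,\varepsilon$ be the regularity constants of $f$. Let $\mu$ be small, $k>M$, $\|u^k\|\le R$ and $\|b^k\|\le\min(\varepsilon,r/2)$. Then*

$$\|b^k\|^2+\mathcal D_k\le C(E_k-E_{k+1})+C(\mu+\omega_k)\omega_k^2.\tag{14}$$

**Proof:** Put $\theta=\|\nu^k\|$. By Lemma 3, $\theta\le C(\mu+\omega_k)$. Apply regularity to $(u^k,s^k,\nu^k/\theta)$, with last entry zero if $\theta=0$. We obtain $(\hat u,\hat s,\hat\nu)\in G$ with $A\hat u=f$.

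Set $\hat g=\mu\hat s+\theta\hat\nu$. By regularity and Lemma 2,

$$\|u^k-\hat u\|\le\kappa\|b^k\|,\qquad\|u^{k+1}-\hat u\|\le C\omega_k,\qquad\|g^k-\hat g\|\le C(\mu+\omega_k)\omega_k.$$

We compare $\hat u$ with the *next* iterate. From (3), Lemma 2 and the monotonicity of $N_K$,

$$\langle g^{k+1}-\hat g,u^{k+1}-\hat u\rangle\ge-C\mu\omega_k^2.$$

Replacing $\hat g$ by $g^k$ costs at most $C(\mu+\omega_k)\omega_k^2$. Since $u^{k+1}-\hat u=d^{k+1}-(\hat u-u^k)$, it follows that

$$\langle g^{k+1}-g^k,\hat u-u^k\rangle\le t_k+C(\mu+\omega_k)\omega_k^2.$$

By (11) and $A(u^k-\hat u)=b^k$, the left side equals

$$\|b^k\|^2+\big\langle\tfrac1\delta(d^{k+1}-d^k)+A^TAd^k,\ u^k-\hat u\big\rangle.$$

By (10), this is at least $\|b^k\|^2-C\kappa\sqrt{\mathcal D_k}\,\|b^k\|\ge\frac12\|b^k\|^2-C\mathcal D_k$. Hence, for some $C'\ge1$,

$$\|b^k\|^2+\mathcal D_k\le2t_k+C'\mathcal D_k+C(\mu+\omega_k)\omega_k^2.$$

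Finally, (12) and Lemma 2 give

$$2t_k+C'\mathcal D_k=C'(E_k-E_{k+1})-2(C'-1)t_k\le C'(E_k-E_{k+1})+C\mu\omega_k^2.\qquad\square$$

For $\Lambda>0$, define

$$L_k=\mu J(u^k)+\langle p^k,b^k\rangle,\qquad H_k=\frac1{\delta M}\sum_{j=0}^{M-1}(M-j)a_{k-j},\qquad V_k=L_k+\Lambda E_k+H_k.$$

**Lemma 5.** *Given $R$, there are $\Lambda,\eta>0$, independent of $\mu$, such that the following holds whenever $k>M$ and $\|u^k\|\le R$. If $\mu+\omega_k\le\eta$, then*

$$V_{k+1}\le V_k-\frac{\omega_k^2}{2\delta M}.\tag{15}$$

*If $\|b^k\|\le r/2$, then*

$$\mu J(u^k)-\mu^2+\frac{\omega_k^2}{\delta M}\le V_k\le\mu J(u^k)+\mu^2+C\omega_k^2.\tag{16}$$

**Proof:** Take $\eta$ small enough for Lemmas 2 and 4 to apply. From (3) and $\langle\nu^{k+1},d^{k+1}\rangle\ge0$,

$$\mu J(u^{k+1})-\mu J(u^k)\le\langle g^{k+1},d^{k+1}\rangle+C\mu\omega_k^2.$$

Equation (8) gives

$$\langle g^{k+1},d^{k+1}\rangle=-\tfrac1\delta\|d^{k+1}\|^2-\langle b^k+p^k,Ad^{k+1}\rangle,$$

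$$\langle p^{k+1},b^{k+1}\rangle-\langle p^k,b^k\rangle=\langle p^k,Ad^{k+1}\rangle+\|b^{k+1}\|^2.$$

The terms containing $p^k$ cancel in the sum. Using $b^{k+1}=b^k+Ad^{k+1}$ and (10), we obtain

$$L_{k+1}-L_k\le-\tfrac1\delta a_{k+1}+C(\|b^k\|^2+\mathcal D_k)+C\mu\omega_k^2.$$

Insert (14), and recall that $E_k-E_{k+1}\ge-C\mu\omega_k^2$. For every sufficiently large $\Lambda$,

$$L_{k+1}+\Lambda E_{k+1}\le L_k+\Lambda E_k-\tfrac1\delta a_{k+1}+C_\Lambda(\mu+\omega_k)\omega_k^2.\tag{17}$$

When $\|b^k\|\le r/2$, Lemma 3 gives $|\langle p^k,b^k\rangle|\le\mu^2+CE_k$. Fix $\Lambda$ at least as large as this last constant and large enough for (17). Then (16) holds, because $\omega_k^2/(\delta M)\le H_k\le\omega_k^2/\delta$.

Finally, $H_{k+1}-H_k=a_{k+1}/\delta-\omega_k^2/(\delta M)$. Adding this to (17) gives (15), once $\eta$ is decreased so that $C_\Lambda\eta\le1/(2\delta M)$. □

The last lemma shows that the iteration reaches the region where (15) applies.

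**Lemma 6.** *For each bounded set of initial pairs $(u^0,p^0)$ there are $R_1,C_1$ with the following property. For all small $\mu$, some index $k_0>M$ satisfies*

$$\|u^{k_0}\|\le R_1,\qquad\omega_{k_0}^2\le C_1\mu^{3/2}.$$

**Proof:** Let $u^\circ$ be feasible, and put $X_k^2=\mathcal E(u^k-u^\circ,p^k)$ with $X_k\ge0$. We have

$$\langle g^{k+1},u^{k+1}-u^\circ\rangle\ge-\mu\ell\|u^{k+1}-u^\circ\|.$$

Lemma 1 applied to (8), together with (10), therefore gives

$$X_{k+1}^2+\beta a_{k+1}\le X_k^2+C\mu X_{k+1}.\tag{18}$$

In particular, $X_{k+1}\le X_k+C\mu$.

Suppose that $X_j\le\alpha$ with $\alpha\ge\mu$, and let $T=\lceil\alpha/\mu\rceil$. During the next $MT$ steps we have $X_k\le C\alpha$. By (18), the sum of the $a_k$ over these steps is at most $C\alpha^2$. Split the steps into $T$ blocks of length $M$. The last index $k\ge j+M$ of some block satisfies

$$\|u^k-u^\circ\|\le C\alpha,\qquad\omega_k^2\le C\alpha^2/T\le C\alpha\mu.\tag{19}$$

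Use (19) first with $j=0$, a fixed feasible point, and a constant $\alpha$. We find $k_1\ge M$ such that $\|u^{k_1}\|$ is bounded independently of $\mu$ and $\omega_{k_1}\le C\sqrt\mu$. By Lemma 3, there is a new feasible point $u^\circ$ for which $X_{k_1}\le C\sqrt\mu$. A second use of (19), with $j=k_1$ and $\alpha=C\sqrt\mu$, gives $k_0$. □

We measure stationarity by

$$\operatorname{res}_k=\|Au^k-f\|+\operatorname{dist}\big(0,\ \mu\partial J(u^k)+N_K(u^k)+A^Tp^k\big).$$

**Theorem 1.** *Assume (H1) and (H2), let $f$ be regular, and let $0<\delta<4/(3\|A\|^2)$. For each bounded set of initial pairs there is $\mu_0>0$ such that, for $0<\mu\le\mu_0$, every sequence satisfying (8) and (9) and starting in that set has the following properties.*

*(a) The sequence $(u^k,p^k)$ is bounded, and all its cluster points are stationary. Moreover $\sum_k\operatorname{res}_k^2<\infty$, so that $\min_{1\le k\le T}\operatorname{res}_k=o(T^{-1/2})$.*

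*(b) If $J$ and $K$ are definable, then $(u^k,p^k)$ has finite length and converges to a stationary pair.*

*This applies to Algorithms I, II and III. In the definable case, almost every $f$ is regular.*

**Proof:** Take $R_1$ and $k_0$ from Lemma 6, and set

$$c_1=\max\{J(u):u\in K,\ \|u\|\le R_1\}.$$

By (H2), we can choose $R\ge R_1+1$ such that every feasible point with $J\le c_1+3$ has norm at most $R-2$. Take $\Lambda$ and $\eta$ from Lemma 5 for this $R$. Decrease $\eta$ so that, by Lemma 2, $\mu+\omega_k\le\eta$ implies $\omega_{k+1}\le\min(1,r/2)$, and so that $\eta\le r/2$. None of these constants depends on $\mu$.

We claim that, for small $\mu$ and all $k\ge k_0$,

$$\|u^k\|\le R-1,\qquad\mu+\omega_k\le\eta,\qquad V_k\le\mu(c_1+1).\tag{20}$$

For $k=k_0$ this follows from Lemma 6 and the upper bound in (16).

Assume (20) at index $k$. Then $V_{k+1}\le V_k$ by (15). Also $\|u^{k+1}\|\le R$ and $\|b^{k+1}\|\le r/2$, so the lower bound in (16) gives

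$$\mu J(u^{k+1})+\frac{\omega_{k+1}^2}{\delta M}\le\mu(c_1+2).$$

Since $J$ is bounded below on the ball of radius $R$, we get $\omega_{k+1}\le C\sqrt\mu$. Hence $\mu+\omega_{k+1}\le\eta$ for small $\mu$.

Lemma 3 provides a feasible point $u^\circ$ within $C\sqrt\mu$ of $u^{k+1}$. By (H1), $J(u^\circ)\le c_1+3$ for small $\mu$. Thus $\|u^\circ\|\le R-2$ and $\|u^{k+1}\|\le R-1$. The smallness conditions on $\mu$ do not depend on $k$, so (20) is proved.

(a) By (20) and Lemma 3, the sequences $u^k$, $p^k$, $s^k$ and $\nu^k$ are bounded. By (15) and (16), $V_k$ decreases to a finite limit $V_*$, and $\sum\omega_k^2<\infty$. Equation (13) gives

$$\operatorname{res}_k\le\|b^k\|+\|\mu s^k+\nu^k+A^Tp^k\|\le C\omega_k.\tag{21}$$

The graphs of $\partial J$ and $N_K$ are closed, so every cluster point satisfies (5).

(b) We follow the Kurdyka–Łojasiewicz argument of [17]. Let $\xi^k$ collect the pairs $(d^{k-j},b^{k-j})$ for $0\le j<M$. Then $V_k=\Phi(u^k,p^k,\xi^k)$, where

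$$\Phi(u,p,\xi)=\mu J(u)+\iota_K(u)+\langle p,Au-f\rangle+Q(\xi).$$

Here $\iota_K$ is the indicator function of $K$, and $Q$ is a quadratic form. By (21), $\Phi$ has a subgradient of norm at most $C\omega_k$ at $(u^k,p^k,\xi^k)$.

The function $\Phi$ is lower semicontinuous and definable. It is continuous on its domain, so it equals $V_*$ on the compact set of cluster points. By [18] and [17, Lemma 6], there is a continuous concave function $\varphi$, with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'(\Phi-V_*)\operatorname{dist}(0,\partial\Phi)\ge1$$

at all points near this set where $\Phi-V_*$ is positive and small.

If $V_k=V_*$ for some $k\ge k_0$, then (15) shows that the sequence is eventually constant. Otherwise, concavity and (15) give, for large $k$,

$$\varphi(V_k-V_*)-\varphi(V_{k+1}-V_*)\ge\frac1{C\omega_k}\cdot\frac{\omega_k^2}{2\delta M}.$$

Hence $\sum\omega_k<\infty$. Since $u^k-u^{k-1}=d^k$ and $p^k-p^{k-1}=b^k$, the sequence has finite length. The statement about almost every $f$ is Proposition 1(a). □

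The preconditioned method of [1] (PBOS) replaces the first line of (2) by

$$v^{k+1}=u^k-\big(A^TA+\tfrac1\delta I\big)^{-1}A^T(Au^k-f^k).$$

**Theorem 2.** *Assume (H1) and (H2), and let $f$ be regular. For every $\delta>0$, the conclusions of Theorem 1 hold for the preconditioned versions of Algorithms I, II and III, with $p^k=(I+\delta AA^T)^{-1}(f-f^k)$.*

**Proof:** Let $W=(I+\delta AA^T)^{-1/2}$. Then $(A^TA+\frac1\delta I)^{-1}A^T=\delta A^TW^2$. Thus PBOS is BOS for the operator $WA$, the data $Wf$ and the sequence $Wf^k$. Since $W$ is invertible, (H2) and regularity are preserved. Finally, $\delta\|WA\|^2<1$. □

**Corollary 1 (weight updating).** *Let $J$ be given by (6), with any $h_0>0$ and any patch size. Let $K$ be a box with nonempty interior, or let $K=\mathbb R^n$ with $J_0$ coercive on $\ker A$. Fix $M$, a starting point, and $0<\delta<4/(3\|A\|^2)$. For almost every $f\in A(K)$ and all sufficiently small $\mu$, Algorithm III converges to an image $\bar u$ such that*

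$$\bar u\in\arg\min\{J_{w(\bar u)}(u):u\in K,\ Au=f\}.$$

*If the patches are single pixels and $J_0$ is polyhedral, this holds for every $f\in\operatorname{int}A(K)$.*

**Proof:** The boundary of the convex set $A(K)$ has measure zero, so Theorem 1(b) applies to almost every $f\in A(K)$. By (7), the stationarity of $\bar u$ is the optimality condition of the displayed convex problem. For single pixels, $\psi(|t|)-|t|$ has a Lipschitz derivative, and Proposition 1(b) applies. □

**Corollary 2 (polytopes).** *Let $K$ be a polytope, $\nabla\phi$ Lipschitz, $f\in\operatorname{int}A(K)$ and $0<\delta<4/(3\|A\|^2)$. Let $P_K$ be the projection onto $K$. For a given starting point and all sufficiently small $\mu$, the iteration*

$$u^{k+1}=P_K\big(u^k-\delta\mu\nabla\phi(u^k)-\delta A^T(Au^k-f^k)\big),\qquad f^{k+1}=f^k+f-Au^{k+1}$$

*satisfies the conclusions of Theorem 1(a) with $J=\phi$.*

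**Proof:** This is Algorithm II with $J_1=0$, and Proposition 1(b) applies. □

Thus, under this interior point condition, a sufficiently large fixed penalty removes the oscillations observed in [8]. No averaged sequence or reduced dual step is needed.

## 6 Examples

### 6.1 Exceptional Data

**Proposition 2.** *There is a Lipschitz, weakly convex, coercive, semialgebraic function $J$ on $\mathbb R^5$ and a matrix $A$ with $\|A\|=1$ for which the following holds. For $K=\mathbb R^5$, $f=0$, $\delta=1$ and every sufficiently small $\mu$, Algorithm I has an orbit with*

$$\|Au^k-f\|=\mu^{3/2}\quad\text{for all }k.$$

*These orbits are bounded uniformly in $\mu$.*

**Proof:** Write $u=(x,y,t)\in\mathbb C\times\mathbb C\times\mathbb R$ and $Au=y$. Let $\chi$ be a compactly supported semialgebraic $C^2$ function equal to one for $\|u\|\le2$. Set

$$J(u)=|y-\chi(u)tx|-\chi(u)\big(\tfrac12|x|^2+\tfrac18t^4\big)+\max(\|u\|-2,0).$$

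The first term is a supremum of functions with uniformly bounded Hessians. Hence $J$ is weakly convex, and the other listed properties are immediate. If $\|u\|<2$ and $y=tx$, then

$$\big(-t\xi-x,\ \xi,\ -\operatorname{Re}(\bar\xi x)-\tfrac12t^3\big)\in\partial J(u)\qquad\text{for }|\xi|\le1.$$

Consider sequences with constant $t$ and $y^k=tx^k$, and take $\xi^k=-p^k/\mu$. The system (8), with $e^k=\nu^k=0$, holds provided that $|p^k|\le\mu$ and

$$p^k-p^{k-1}=tx^k,\qquad x^k-x^{k-1}+tp^k-\mu x^k=0,\qquad\operatorname{Re}(\overline{p^k}x^k)=\tfrac12\mu t^3.\tag{22}$$

Let $0<\mu<1$, and let $\zeta$ be a root of $\zeta^2-\mu\zeta+\mu=0$. Then $|\zeta|^2=2\operatorname{Re}\zeta=\mu$, so $z=1/(1-\zeta)$ has modulus one. Put

$$t=\sqrt\mu,\qquad x^k=\mu z^k,\qquad p^k=tx^k/\zeta.$$

We have $|p^k|=\mu$ and $\|u^k\|^2\le3$. The first two equations of (22) follow from $1-z^{-1}=\zeta$ and $\zeta+\mu/\zeta=\mu$. The third follows from $\operatorname{Re}(1/\zeta)=1/2$.

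For $\mu\rho<1$ the subproblem is strongly convex, so this sequence is the orbit of Algorithm I from its initial pair. Its residual is $|y^k|=\mu^{3/2}$. □

Thus "almost every $f$" cannot be replaced by "every $f$" in Theorem 1.

### 6.2 The Scale Parameter

Fix $0<\tau<1$. On $\mathbb R^2$, let $A(x,y)=y$, $f=0$, $\delta=1$ and

$$J(x,y)=|y-\tau x|+\phi(x).$$

Here $\phi$ is a fixed coercive function with bounded, $1$-Lipschitz derivative, equal to $-x^2/2$ on $[-1,1]$. The datum is regular by Proposition 1(b).

For $\mu=\tau^2$, the real parts of the sequences above satisfy the first two equations of (22) with $t=\tau$, and $|\operatorname{Re}p^k|\le\mu$. They form an orbit of Algorithm I whose residual $\tau\mu\operatorname{Re}z^k$ does not tend to zero.

So $\mu$ must be small even for regular data. Letting $\tau\to0$ shows that $\mu_0$ cannot be bounded below in terms of $A$, $\delta$, and the Lipschitz and weak convexity constants alone.

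### 6.3 The Step Size

The constant $4/3$ is already optimal for convex problems [2]. For $J=0$ and $A=1$, the iteration has characteristic polynomial $z^2-2(1-\delta)z+1-\delta$. Its value at $-1$ is $4-3\delta$. For $\delta\ge4/3$ there is therefore a root in $(-\infty,-1]$, whatever the value of $\mu$.

## 7 Discussion

For Lipschitz, definable regularizers that are coercive on the constraint set, weak convexity suffices for the convergence of BOS on the full step range of the convex theory. The price is a small scale parameter and a null set of exceptional data, and Section 6 shows that neither can be avoided. For convex $J$, these two restrictions are unnecessary by [2].

The limit is stationary but need not be a global minimizer. The threshold $\mu_0$ depends on the regularity constants of $f$, which may be hard to estimate.

Corollary 1 answers the question about weight updating in [1] for the patch functional (6), with weights computed from $u^k$. It does not cover the exact variant run in [1], which applies patch weights computed from $v^{k+1}$ to single-pixel differences. We know of no underlying energy for that variant, and its convergence remains open.
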